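\documentclass[12pt,reqno]{amsart}

\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\numberwithin{equation}{section}

\begin{document}

\title[Weibull and Benford without Poisson Summation]{The Weibull Distribution and Benford's Law without Poisson Summation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cuff, Lewis and Miller measured how far a two-parameter Weibull random variable is from Benford's law by expanding the density of its logarithm modulo 1 in a series of Gamma values. Their proof uses Poisson summation. We give a short proof, valid for every positive scale and shape and every base $B>1$, which quotes no theorem of Fourier analysis. We write the distribution function in terms of the mean of a bounded angle, and expand that angle by the Taylor series of the logarithm. We also prove their truncation estimates, after a necessary correction of one index.
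\end{abstract}


\maketitle

\section{Introduction to Benford's Law and the Weibull Distribution}

Fix a base $B>1$. Dividing a positive number by a suitable integer power of $B$ moves it into $[1,B)$, and the result is its significand. A positive random variable $X$ obeys Benford's law, which goes back to Newcomb \cite{Ne} and Benford \cite{Ben}, if
\begin{equation}
\Prob(\text{the significand of $X$ is at most $s$}) \ = \ \log_B s \qquad (1\le s<B).
\end{equation}
This says exactly that $\log_B X \bmod 1$ is uniform on $[0,1)$. Data are often screened for fraud or error by comparing their digits with this law, so one wants to know how closely the standard models follow it.

A standard model for lifetimes is the Weibull random variable $Z_{\alpha,\gamma}$ with scale $\alpha>0$ and shape $\gamma>0$, defined by
\begin{equation}\label{eq:weibull}
\Prob(Z_{\alpha,\gamma}>x) \ = \ \exp\left(-(x/\alpha)^\gamma\right) \qquad (x\ge 0).
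\end{equation}
Leemis, Schmeiser and Evans \cite{LSE} found numerically that it is often nearly Benford. Cuff, Lewis and Miller \cite{CLM} explained this with an exact series for the density of $\log_B Z_{\alpha,\gamma} \bmod 1$.

The aim of this note is a simpler proof of their formula. We review the known arguments in \S\ref{sec:earlier} and list the facts we take for granted in \S\ref{sec:prelim}. The formula is stated as Theorem \ref{thm:main} in \S\ref{sec:results} and proved in \S\ref{sec:proof}. Appendix \ref{sec:bounds}, on which that proof does not depend, treats the error from truncating the series.

\section{Explanations of the Weibull Formula}\label{sec:earlier}

The exponential case $\gamma=1$ was studied by Engel and Leuenberger \cite{EL} and by Miller and Nigrini \cite{MiNi}, and D\"umbgen and Leuenberger \cite{DL} bounded the deviation for general $\gamma$ by total variation methods. The proof in \cite{CLM} follows \cite{MiNi}. It sums over all the intervals $[B^k,B^{k+1})$, differentiates the sum, and applies Poisson summation. This requires decay estimates for the summand and its derivatives, in addition to the summation formula itself. The same method is used in \cite{JKKKM,DHL+,BDM}. A close variant periodizes the density of the logarithm and appeals to the convergence of its Fourier series; see \cite{Be,KL}.

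The shortest earlier argument we know is folklore. The Fourier coefficients of the law of $\log_B Z_{\alpha,\gamma} \bmod 1$ are Gamma values up to a phase (compare \cite[Example 2.7 and Remark 2.14]{Ja}). One shows that they are summable, checks by orthogonality that the proposed density has the same coefficients, and quotes the theorem that a finite signed measure on the circle is determined by its coefficients. This leaves the main difficulty inside the quoted theorem, as we explain at the end of \S\ref{sec:proof}. The usual proof of that theorem constructs a kernel, shows that it concentrates, deduces that trigonometric polynomials approximate continuous functions, and then passes from continuous functions to intervals.

We keep only the computation of the Gamma values and their summability. The rest is replaced by two one-line identities for the fractional part, one bounded limit, and a termwise differentiation. There is no sum over the intervals $[B^k,B^{k+1})$, no estimate on any density or kernel, and no uniqueness or inversion theorem.

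The ingredients are classical, and our contribution is only this way of combining them to prove the theorem of \cite{CLM}. The sine series for the fractional part is Euler's, and reaching it as a radial limit of the logarithmic series is Abel's method. Recovering a measure from such limits is the idea behind the Stieltjes--Herglotz inversion formula. Fourier expansions of the distribution function modulo 1 were applied to digits by Pinkham \cite{Pi} and Schatte \cite{Sc} (see \cite[Theorem 10]{Wo}). Closest to our argument is Janson \cite{Ja}, whose formula (2.6) and Example 2.7 contain our intermediate identity \eqref{eq:mean}. He derives it from Fej\'er's theorem and dominated convergence, by differentiating the characteristic function of a rounded variable. We obtain it directly.

\section{Mathematical Preliminaries}\label{sec:prelim}

We write $\{x\}\in[0,1)$ for the fractional part of $x$, and $\log$ for the natural logarithm. Besides dominated convergence, the proof of Theorem \ref{thm:main} uses three facts from calculus.

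\begin{enumerate}
\item For $\Re(s)>0$, the integral $\Gamma(s)=\int_0^\infty e^{-w}w^{s-1}\,dw$ satisfies $\Gamma(s+1)=s\Gamma(s)$.

\item On the open right half-plane, $\arg$ denotes the continuous argument with values in $(-\pi/2,\pi/2)$. The imaginary part of the Taylor series of $\log(1-u)$ is
\begin{equation}\label{eq:taylor}
\arg(1-u) \ = \ -\sum_{m=1}^\infty \frac{\Im(u^m)}{m} \qquad (|u|<1).
\end{equation}

\item A convergent series of $C^1$ functions on an interval may be differentiated term by term if the differentiated series converges uniformly.
\end{enumerate}

\section{Main Results}\label{sec:results}

The following is Theorem 4.1 of \cite{CLM}. Derivatives at the ends of $[0,1]$ are one-sided.

\begin{thm}\label{thm:main}
Let $\alpha,\gamma>0$ and $B>1$, and put $F_B(z)=\Prob(\{\log_B Z_{\alpha,\gamma}\}\le z)$. Then $F_B$ is continuously differentiable on $[0,1]$, and for every $z\in[0,1]$
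\begin{equation}\label{eq:main}
F_B'(z) \ = \ 1+2\sum_{m=1}^\infty \Re\left(e^{-2\pi i m\left(z-\frac{\log\alpha}{\log B}\right)}\,\Gamma\left(1+\frac{2\pi i m}{\gamma\log B}\right)\right),
\end{equation}
with absolute and uniform convergence. This density is unchanged when $\alpha$ is replaced by $\alpha B$, so one may restrict $\alpha$ to $[\alpha_0,\alpha_0B)$ for any $\alpha_0>0$.
\end{thm}

The constant 1 is the Benford density, and the series is the deviation from it. For computation one needs to know how many terms to keep.

\begin{thm}\label{thm:error}
In the setting of Theorem \ref{thm:main}, let
\[
a \ = \ \frac{\pi^2}{\gamma\log B}, \qquad
C \ = \ \frac{2\sqrt2\,(\pi^2+\gamma\log B)\sqrt{\gamma\log B}}{\pi^3} \ = \ \frac{2\sqrt2\,(1+a)}{a^{3/2}}.
\]
For an integer $M\ge1$, let $R_M$ be the largest absolute error on $[0,1]$ caused by omitting the terms with $m>M$ from \eqref{eq:main}.
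\begin{enumerate}
\item\label{item:one} We have $R_M\le CMe^{-aM}$.
\item\label{item:two} Let $\epsilon>0$ and $k=\max(6,-\log(a\epsilon/C))$. If $M\ge(k+\log k+1/2)/a$, then $R_M\le\epsilon$.
\end{enumerate}
\end{thm}

The constants are those of \cite[Theorem 4.2]{CLM}. The arXiv version of that paper asserts the first bound when the terms with $m\ge M$ are omitted, provided $M\ge(\log 2)/(4a)$. That form is false, as an example in Appendix \ref{sec:bounds} shows, and so we keep the term $m=M$.

\section{Proof of Main Result}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $Y=\log_B Z_{\alpha,\gamma}$ and $W=(Z_{\alpha,\gamma}/\alpha)^\gamma$. By \eqref{eq:weibull}, $Y$ has no atoms and $W$ has density $e^{-w}$ on $(0,\infty)$. Thus $\E[W^{it}]=\Gamma(1+it)$ for real $t$. Since $Y=\frac{\log\alpha}{\log B}+\frac{\log W}{\gamma\log B}$, for $m\ge1$ we have
\begin{equation}\label{eq:cm}
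c_m(z) \ := \ \E\left[e^{2\pi i m(Y-z)}\right] \ = \ e^{-2\pi i m\left(z-\frac{\log\alpha}{\log B}\right)}\,\Gamma\left(1+\frac{2\pi i m}{\gamma\log B}\right).
\end{equation}
Moreover $c_m(z)=O(m^{-2})$ uniformly in $z$, because
\[
t^2\,|\Gamma(1+it)| \ \le \ |(2+it)(1+it)\Gamma(1+it)| \ = \ |\Gamma(3+it)| \ \le \ \Gamma(3).
\]

Let $z\in[0,1]$. The quantity $z+\{Y-z\}-\{Y\}$ equals 1 if $\{Y\}<z$ and 0 otherwise. As $Y$ has no atoms,
\begin{equation}\label{eq:cdf}
F_B(z) \ = \ z+\E[\{Y-z\}]-\E[\{Y\}].
\end{equation}
Next, the fractional part is an angle. For $0<x<1$ we have $1-e^{2\pi ix}=2\sin(\pi x)\,e^{i\pi(x-1/2)}$, so by periodicity
\begin{equation}\label{eq:angle}
\arg\left(1-e^{2\pi ix}\right) \ = \ \pi\left(\{x\}-\tfrac12\right) \qquad (x\notin\mathbb{Z}).
\end{equation}

For $0<r<1$, put $u=re^{2\pi i(Y-z)}$ in \eqref{eq:taylor}. The $m$th term is bounded by $r^m$, so we may take expectations term by term:
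\[
\E\left[\arg\left(1-re^{2\pi i(Y-z)}\right)\right] \ = \ -\sum_{m=1}^\infty \frac{r^m\,\Im(c_m(z))}{m}.
\]
Let $r\to1$. Dominated convergence applies to both sides, as the angle is bounded by $\pi/2$ and the terms on the right are $O(m^{-3})$. Almost surely $Y-z\notin\mathbb{Z}$, so \eqref{eq:angle} gives
\begin{equation}\label{eq:mean}
\E[\{Y-z\}] \ = \ \frac12-\sum_{m=1}^\infty\frac{\Im(c_m(z))}{\pi m}.
\end{equation}

Insert \eqref{eq:mean} in \eqref{eq:cdf} and differentiate, using $c_m'(z)=-2\pi i m\,c_m(z)$. The differentiated terms are continuous and uniformly $O(m^{-2})$, so $F_B$ is $C^1$ and
\[
F_B'(z) \ = \ 1+2\sum_{m=1}^\infty\Re(c_m(z)).
\]
This is \eqref{eq:main}. Replacing $\alpha$ by $\alpha B$ multiplies $c_m(z)$ by $e^{2\pi im}=1$.
\end{proof}

We close with two comments. First, Theorem \ref{thm:main} already contains the uniqueness theorem for Fourier series of continuous functions, which is why we avoided quoting a uniqueness theorem. Indeed, let $h$ be continuous and 1-periodic with all Fourier coefficients zero. Integrating $h$ against \eqref{eq:main} gives $\E\big[h\big(\log_B\alpha+\gamma^{-1}\log_BW\big)\big]=0$. Letting $\gamma\to\infty$ yields $h(\log_B\alpha)=0$ for every $\alpha>0$.

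Second, the Weibull law entered only through the first paragraph of the proof. Suppose instead that $W$ has density $w^{\kappa-1}e^{-w}/\Gamma(\kappa)$ with $\kappa>0$, and consider $\alpha W^{1/\gamma}$ with $\alpha>0$ and real $\gamma\ne0$. Then $\Gamma(1+it)$ becomes $\Gamma(\kappa+it)/\Gamma(\kappa)$, which has modulus at most $\kappa(\kappa+1)/t^2$, and the rest is unchanged. This gives the corresponding expansions for the inverse gamma and generalized gamma distributions, which were treated by Poisson summation in \cite{DHL+} and \cite{BDM}.

\appendix

\section{Proofs of Truncation Estimates}\label{sec:bounds}

As in \cite{CLM}, we use the identity $|\Gamma(1+it)|^2=\pi t/\sinh(\pi t)$ for real $t\neq0$ \cite[6.1.31]{AS}. We also use $x/(1-e^{-x})\le1+x$ for $x>0$, which is a rearrangement of $1+x\le e^x$. With $c_m$ as in \eqref{eq:cm}, these give
\begin{equation}\label{eq:size}
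|c_m(z)|^2 \ = \ \frac{4am}{1-e^{-4am}}\,e^{-2am} \ \le \ (1+4am)\,e^{-2am}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:error}\eqref{item:one}]
Let $S=\sum_{j\ge1}e^{-aj}=1/(e^a-1)$. Then
\[
\sum_{j\ge1}aj\,e^{-aj} \ = \ \frac{aS}{1-e^{-a}} \ \le \ (1+a)S.
\]
Write $m=M+j$. By \eqref{eq:size} and the Cauchy--Schwarz inequality with weights $e^{-aj}$,
\begin{align*}
R_M \ &\le \ 2e^{-aM}\sum_{j\ge1}\sqrt{1+4aM+4aj}\ e^{-aj}\\
&\le \ 2e^{-aM}S\sqrt{5+4a+4aM} \ \le \ 2S\sqrt{5+8a}\ Me^{-aM}.
\end{align*}
It remains to show $2S\sqrt{5+8a}\le C$, that is, $a^3(5+8a)\le2(1+a)^2(e^a-1)^2$. This follows from $(e^a-1)^2\ge(a+a^2/2)^2\ge a^2(1+a)$ together with
\[
2(1+a)^3-a(5+8a) \ = \ 2+a^3+a(1-a)^2 \ > \ 0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:error}\eqref{item:two}]
Here we follow \cite{CLM}. Let $v=k+\log k+1/2$. Since $k\ge6$, we have $1<v\le3k/2<k\sqrt e$. The function $xe^{-x}$ decreases for $x\ge1$ and $aM\ge v$, so part \eqref{item:one} gives
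\[
R_M \ \le \ \frac Ca\,ve^{-v} \ = \ \frac Ca\cdot\frac{v}{k\sqrt e}\,e^{-k} \ \le \ \frac Ca\,e^{-k} \ \le \ \epsilon. \qedhere
\]
\end{proof}

Finally, we show that the bound in part \eqref{item:one} can fail if the term $m=M$ is omitted as well. Take $B=10$, $\gamma=1$ and $M=1$. Then $a=4.286\ldots$, so $M\ge(\log2)/(4a)$ and $CMe^{-aM}<0.024$. The error from omitting all $m\ge1$ is $F_B'(z)-1$, and by \eqref{eq:main} and the equality in \eqref{eq:size},
\begin{align*}
\max_{0\le z\le1}|F_B'(z)-1| \ &\ge \ \left|\int_0^1(F_B'(z)-1)\,e^{2\pi iz}\,dz\right|\\
&= \ |c_1(0)| \ \ge \ 2\sqrt a\,e^{-a} \ > \ 0.056.
\end{align*}

\end{document}
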